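# A Rate-Optimal Experimental Test for Koopman Linearizability of Control-Affine Systems around an Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known criteria for Koopman linearizability require the vector fields of the plant. We give a test that only runs the plant forward from chosen initial states and reads noisy terminal states. It applies to smooth control-affine systems near an equilibrium, and on compact forward-invariant regions in the basin of a stable equilibrium. It needs known bounds on two derivatives, on the nonzero eigenvalues of a controllability Gramian, and on the settling time. The test accepts Koopman linearizable plants, and rejects plants for which no lifted linear model, of any dimension, attains mean error $\varepsilon$ on a given distribution of trajectories. At a fixed noise level it uses $O(\varepsilon^{-2})$ experiments, with a constant polynomial in the state and input dimensions, and this rate is optimal. In contrast, for plants with $n\ge2$ states, $n$ inputs and $s\ge2$ bounded derivatives, learning a model can require $\Omega(\varepsilon^{-2-n/(s+1)})$ experiments, and testing from passive data can require $\Omega(\varepsilon^{-2-n/(2s+2)})$ samples.

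## I. Introduction

Lifted linear models bring LQR and convex MPC to nonlinear plants, and they are usually fitted to trajectory data [1], [2]. When a fit is poor, one would like to know why. The dictionary may be too small, or the plant may have no good lifted linear model at all.

The existence question has received much recent attention. Autonomous flows are treated in [3]. For dictionaries containing the state, [4] characterizes the discrete-time systems with a linear embedding, and [5] shows that a mildly controllable continuous-time system with such an embedding is affine. Bilinear embeddings are studied in [6]. For general smooth liftings, Deka [7] gives Lie bracket conditions that are necessary, and also sufficient in the controllable case.

These criteria presuppose a model of the plant. Deka closes [7] by asking for a way to determine Koopman linearizability from trajectory data, and suggests infinitesimal commutators of flows. Such commutators run the drift backward in time, and their difference quotients amplify noise. Identifying the plant first is also unattractive, since nonparametric identification suffers from the curse of dimensionality. We show that neither is necessary.

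### A. Contributions

Our positive results hold under Assumptions 1 and 2 below, for liftings from which the state is recovered by a $1$-Lipschitz map.

- We define a *defect* that can be measured by forward experiments. If the Jacobian linearization is controllable, or if it is Hurwitz and the region is forward invariant and lies in the basin, then a vanishing defect implies Koopman linearizability.
- If the Jacobian linearization is controllable, the defect is at most a constant times the worst-case error of any lifted model. The constant does not depend on the state, input or lifted dimension. On a forward-invariant region in the basin, lifting therefore improves the worst-case error by at most a constant factor.
- We obtain a test that uses $O(\varepsilon^{-2})$ noisy experiments. It needs no dictionary, no bound on the lifted dimension, and no controllability.
- We prove that this rate is optimal, and that passive testing and learning both have exponents that grow linearly with the state dimension. We also show that no finite test exists if either the Gramian bound or the settling assumption is dropped.

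### B. Related work

Data-driven accuracy measures such as [8] assess a given dictionary. Learning guarantees for latent linear dynamics such as [9] assume that the latent model exists. Classical superposition tests [10] check linearity in the measured coordinates. To our knowledge, no earlier test has guarantees that range over all liftings.

Our construction uses several known ideas. Building linearizing coordinates from flows goes back to Krener [11]. Their extension to a basin of attraction follows [12], and the eigenfunction argument in Theorem 2(b) is of the kind used in [13]. Theorem 1 is a stability result in the spirit of Hyers [14].

Testing a property without learning the object is the idea behind linearity testing [15] and its distribution-free versions [16], [17]. In those works the linear structure is given, whereas here it is hidden by an unknown lifting. Our sampling schedule is Levin's work investment strategy [18], and the lower bounds use the methods of Le Cam, Assouad and Ingster [19], [20].

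Section II states the problem and constructs the coordinates. Section III contains the stability theorem and the test. Section IV proves the lower bounds, Section V gives examples, and Section VI concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm of a linear or multilinear map, and $\mathbb B_a$ for the closed ball of radius $a$ about $0$. The vectors $e_i$ form the standard basis. Unless stated otherwise, the constants $c,C>0$, and those implied by $O(\cdot)$, depend only on the parameters $M,\gamma,d,\tau$ introduced below. They do not depend on any dimension.

## II. Preliminaries

Consider the smooth system

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad f(0)=0. \tag{1}$$

Inputs are measurable and satisfy $|u(t)|\le1$. The state reached from $x$ at time $t$ is $F_u^t(x)$. Put $A_0=\nabla f(0)$, $B_0=g(0)$ and $\nu=n+m$. We fix a compact region $X$ containing a ball $\mathbb B_d$.

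**Definition 1** (Koopman linearizability [7]). System (1) is *Koopman linearizable* on an open set if some $\mathcal C^2$ embedding $\Phi$ of that set into some $\mathbb R^N$ carries its trajectories to those of a system $\dot z=Az+Bu$ with the same input.

**Definition 2** (Tasks and models). A *task* in a set $Y$ is a triple $(x,u,t)$ whose trajectory stays in $Y$ on $[0,t]$. A *model* on $Y$ consists of matrices $A,B$ and a Borel map $\Phi:Y\to\mathbb R^N$ such that

$$|\Phi(x)-\Phi(x')|\ge|x-x'|. \tag{2}$$

The model is *smooth* if $\Phi$ is a smooth embedding of a neighborhood of $Y$. Its *residual* on a task is

$$\big|\Phi(F_u^t(x))-e^{tA}\Phi(x)-\Lambda_tu\big|,\qquad \Lambda_tu=\int_0^te^{(t-s)A}Bu(s)\,ds.$$

Condition (2) fixes the scale of $\Phi$. It says that the state is recovered by a $1$-Lipschitz decoder, so the residual bounds the error in the predicted state. Every dictionary containing $x$ satisfies it. We place no bound on $N$, $A$ or $B$, and $\Phi$ need not be continuous.

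**Assumption 1.** For known $M\ge1$ and $\gamma>0$, the norms of $\nabla f,\nabla^2f,g,\nabla g,\nabla^2g$ are at most $M$, and every nonzero eigenvalue of

$$W=\int_0^1t(1-t)\,e^{tA_0}B_0B_0^\top e^{tA_0^\top}dt$$

is at least $\gamma$.

The rank $r$ of $W$ is the dimension of the controllable subspace of $(A_0,B_0)$. It is unknown and may be smaller than $n$.

We call a model *rank-admissible* if $r=n$, or if the controllable subspace of $(A,B)$ has dimension at most $r$. Suppose that (1) is Koopman linearizable on a neighborhood of $X$. By compactness, a multiple of $\Phi$ satisfies (2) on $X$. Moreover, $\nabla\Phi(0)A_0=A\nabla\Phi(0)$ and $\nabla\Phi(0)B_0=B$. Such a plant therefore has a rank-admissible model with zero residual.

We now let the plant define its own coordinates. Given a nominal pair $(\bar A,\bar B)$, form $\bar W$ in the same way as $W$. Let $P$ be the orthogonal projector onto the span $V$ of its eigenvectors with eigenvalues at least $\gamma/2$. Define

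$$\Gamma(t)=t(1-t)\bar B^\top e^{(1-t)\bar A^\top}(\bar W|_V)^{-1}P\quad(0\le t\le1),$$

$$\Psi(z)=F^1_{\Gamma z}\big(e^{-\bar A}(I-P)z\big).$$

Each value of $\Psi$ is the outcome of one run of the plant. Inputs are extended by zero after the end of their interval of definition.

**Proposition 1** (Experimental chart). There are $c_0>0$ and $R\in(0,d]$, depending only on $M,\gamma,d$, with the following property. If $\|\bar A-A_0\|,\|\bar B-B_0\|\le c_0$, then $\dim V=r$ and $\|\Gamma(t)\|+\|\Gamma'(t)\|\le C$ on $[0,1]$. For $z\in\mathbb B_R$, the run defining $\Psi(z)$ is a task in $\mathbb B_d$, and $\|\nabla\Psi(z)-I\|\le1/4$.

*Proof.* We have $\|\bar W-W\|\le Cc_0$. For small $c_0$, exactly $r$ eigenvalues of $\bar W$ are at least $3\gamma/4$ and the others are at most $\gamma/4$. This gives the claims on $V$ and $\Gamma$. Next,

$$\nabla\Psi(0)=e^{A_0}e^{-\bar A}(I-P)+\int_0^1e^{(1-t)A_0}B_0\Gamma(t)\,dt.$$

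The right side becomes $I$ when $(A_0,B_0)$ is replaced by $(\bar A,\bar B)$. Hence $\|\nabla\Psi(0)-I\|\le Cc_0\le1/8$. For small $z$, Grönwall's inequality bounds the trajectory by $C|z|$. Applied to the first and second variational equations, it also gives $\|\nabla^2\Psi\|\le C$. It remains to take $R$ small. ∎

We call such a nominal pair *accurate*. For an accurate pair,

$$\tfrac34|z-z'|\le|\Psi(z)-\Psi(z')|\le\tfrac54|z-z'|\qquad(z,z'\in\mathbb B_R). \tag{3}$$

If $|y|\le R/2$, then $z\mapsto z+y-\Psi(z)$ is a $1/4$-contraction of $\mathbb B_R$. Thus $\theta=\Psi^{-1}$ is defined and smooth on $\mathbb B_{R/2}$, with $\theta(0)=0$. Set $R_0=e^{-M}R/32$.

**Assumption 2.** A compact operating set $X_0\subseteq X$ and a time $\tau\ge0$ are given. For every $x\in X_0$, the free trajectory stays in $X$ on $[0,\tau]$ and $F_0^\tau(x)\in\mathbb B_{R_0}$.

This holds in two standard settings.

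- **Local:** the equilibrium is arbitrary, $X_0=\mathbb B_{R_0}$ and $\tau=0$.
- **Basin:** the equilibrium is asymptotically stable, $X_0=X$ lies in its basin and is forward invariant under $f$, and $\tau$ is large enough.

Put $T=\tau+2$. The *worst-case error* of a model on $X$ is the supremum of its residual over tasks in $X$ with $t\le T$. An *operating task* is a task in $X_0$ with $t\le1$. Given a probability distribution $\rho$ on operating tasks, the *mean error* of a model on $X_0$ is its expected residual under $\rho$.

An *experiment* chooses $(x,u,t)$ with $t\le T$ and returns $F_u^t(x)$ plus independent $\mathcal N(0,\sigma^2I)$ noise, where $\sigma$ is known. Experiments may be chosen adaptively.

**Problem 1.** Given $\varepsilon>0$ and independent draws from an arbitrary $\rho$, use as few experiments as possible to do the following with probability at least $2/3$:

- accept if (1) is Koopman linearizable on a neighborhood of $X$;
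- reject if every model on $X_0$ has mean error greater than $\varepsilon$.

The point of the chart is that $\theta$ can be evaluated at one state without being learned anywhere else.

**Proposition 2** (Evaluation on demand). Let the nominal pair be accurate, and let $y\in\mathbb B_{R/2}$ be the noise-free outcome of a given experiment. For $0<\eta\le1$, one can estimate $\theta(y)$ with root-mean-square (rms) error at most $\eta$ from $C(n\sigma^2\eta^{-2}+\log(2/\eta))$ experiments.

*Proof.* Let $\ell\ge1$ be the least integer with $4^{-\ell}R\le\eta/2$, and let $z_0=0$. For $k<\ell$, average

$$1+\big\lfloor32n\sigma^2\eta^{-2}4^{-(\ell-1-k)}\big\rfloor$$

measurements of each of $y$ and $\Psi(z_k)$, obtaining $\hat y$ and $\hat\Psi$. Let $z_{k+1}$ be the projection of $z_k+\hat y-\hat\Psi$ onto $\mathbb B_R$. The rms errors satisfy

$$\eta_{k+1}\le\eta_k/4+2^{\ell-1-k}\eta/4,\qquad\eta_0\le R.$$

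Hence $\eta_\ell\le\eta$. Summing the sample sizes gives the stated cost. ∎

## III. Main results

Assumptions 1 and 2 are in force throughout this section. For an accurate nominal pair, put $\Theta=\theta\circ F_0^\tau$. By (3),

$$|\Theta(x)-\Theta(x')|\ge c_1|x-x'|,\qquad c_1=\tfrac45e^{-M\tau}. \tag{4}$$

For $\hat A\in\mathbb R^{n\times n}$ and $\hat B\in\mathbb R^{n\times m}$, the *defect* of an operating task is

$$D_{\hat A,\hat B}(x,u,t)=\Big|\Theta(F_u^t(x))-Z_t(x)-\int_0^te^{(\tau+t-s)\hat A}\hat Bu(s)\,ds\Big|,$$

where

$$Z_t(x)=\begin{cases}e^{t\hat A}\Theta(x),&r=n,\\ \Theta(F_0^t(x)),&r<n.\end{cases}$$

Every argument of $\theta$ here is the outcome of one experiment and lies in $\mathbb B_{R/32}$.

**Theorem 1** (Necessity of a small defect). Suppose that some rank-admissible model on $X$ has worst-case error at most $\delta\le R/32$. Then, for every accurate nominal pair, there are matrices $A_*,B_*$ of norm at most $C_1$ such that

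$$D_{A_*,B_*}\le C\delta\quad\text{on all operating tasks.}$$

The constants $C$ and $C_1\ge1$ depend only on $M,\gamma,d,\tau$.

*Proof.* Let $(\Phi,A,B)$ be the model, and define $Jz=\Lambda_1(\Gamma z)$. Note that $J=JP$.

*Step 1: the lifting is almost affine along $V$.* Let $z,z'\in\mathbb B_R$ with $z'-z\in V$. The runs defining $\Psi(z)$ and $\Psi(z')$ have the same initial state, so

$$|\Phi(\Psi(z'))-\Phi(\Psi(z))-J(z'-z)|\le2\delta. \tag{5}$$

Take $z=0$ and $z'=a\in V$ with $|a|=R$. By (2) and (3), $|Ja|\ge3R/4-2\delta\ge R/2$. Thus the pseudoinverse $J^+:\mathbb R^N\to V$ satisfies $\|J^+\|\le2$ and $J^+J=P$. Put

$$k(t)=J^+e^{tA}B,\qquad K_tu=J^+\Lambda_tu=\int_0^tk(t-s)u(s)\,ds.$$

*Step 2: superposition in the chart.* Let $t\le T$, and let $u^{t'}$ be the input $u$ switched off at time $t'$. Suppose that for every $t'\in[0,t]$ the triple $(x,u^{t'},t)$ is a task in $X$ whose endpoint $p(t')$ lies in $\mathbb B_{R/32}$. We claim that

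$$|\theta(F_u^t(x))-\theta(F_0^t(x))-K_tu|\le8\delta. \tag{6}$$

Subtracting two residuals gives

$$|\Phi(p(t'))-\Phi(p(0))-\Lambda_tu^{t'}|\le2\delta. \tag{7}$$

If $r=n$, apply (5) to $z=\theta(p(0))$ and $z'=\theta(p(t))$, combine it with (7), and multiply by $J^+$. This proves (6), and uses the hypothesis only for $t'=0$ and $t'=t$.

If $r<n$, the range of $J$ has dimension $r$ and lies in the controllable subspace of $(A,B)$. By rank-admissibility the two coincide. Hence $\Lambda_tu^{t'}=Ja(t')$, where $a(t')=K_tu^{t'}$ is continuous and $a(0)=0$.

Let $z=\theta(p(0))$. As long as $|a(t')|\le R/2$, inequalities (5), (7) and (2) give $|\Psi(z+a(t'))-p(t')|\le4\delta$. By (3),

$$|z+a(t')-\theta(p(t'))|\le16\delta/3.$$

Both $z$ and $\theta(p(t'))$ have norm at most $R/24$, so in fact $|a(t')|\le R/4$. By continuity these bounds persist up to $t'=t$, which proves (6).

*Step 3: the kernel is almost shift invariant.* For a matrix function $q$ on an interval $I$, define

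$$\|q\|_I=\sup_{|v(\cdot)|\le1}\Big|\int_Iq(t)v(t)\,dt\Big|=\sup_{|\xi|=1}\int_I|q(t)^\top\xi|\,dt.$$

This norm does not increase when $I$ shrinks. Integration by parts therefore gives, for any $\mathcal C^1$ matrix function $E$,

$$\|Eq\|_I\le\Big(\sup_I\|E\|+\int_I\|E'\|\Big)\|q\|_I. \tag{8}$$

Choose $\kappa\in(0,1]$ so that inputs bounded by $\kappa$ keep the trajectory from $0$ in $\mathbb B_{R_0}$ until time $T$. For such inputs $v$, (6) reads

$$|\theta(F_v^t(0))-K_tv|\le8\delta\qquad(t\le T). \tag{9}$$

In particular, $\|k\|_{[0,T]}\le C$. For $0\le s\le1$, define $G_s:V\to V$ by

$$G_sa=K_{1+s}(\Gamma a)=\int_0^1k(s+t)\Gamma(1-t)a\,dt.$$

Then $G_0=I$.

Let $v$ be supported in $[0,T-1]$, and put $a=K_{T-1}v$. If $v$ is bounded by a sufficiently small constant, then $|a|\le R$ and both $v$ and $\Gamma a$ are bounded by $\kappa$. By (9) and (3), the points $\Psi(a)=F^1_{\Gamma a}(0)$ and $F_v^{T-1}(0)$ of $\mathbb B_{R_0}$ are within $10\delta$ of each other. Apply the Lipschitz map $\theta\circ F_0^s$ to both, and use (9) twice. This gives

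$$|G_sK_{T-1}v-K_{T-1+s}v|\le C\delta.$$

Since the expression is linear in $v$,

$$\|k(s+\cdot)-G_sk\|_{[0,T-1]}\le C\delta\qquad(0\le s\le1). \tag{10}$$

*Step 4: an exact linear system.* Since $\Gamma(0)=\Gamma(1)=0$, integration by parts gives

$$G_s'=\int_0^1k(s+t)\Gamma'(1-t)\,dt.$$

Set $A_*=G_0'$, so that $\|A_*\|\le C$. Testing (10) against $\Gamma'(1-\cdot)a$ gives $\|G_s'-G_sA_*\|\le C\delta$. By variation of constants,

$$\|G_s-e^{sA_*}\|\le C\delta\qquad(0\le s\le1). \tag{11}$$

Let $q(t)=e^{-tA_*}k(t)$ and $B_*=\int_0^1q(t)\,dt$. Then $\|B_*\|\le C$. By (8), (10) and (11), $\|q(s+\cdot)-q\|_{[0,T-1]}\le C\delta$ for $0\le s\le1$. For every unit vector $\xi$,

$$\int_0^1|(q(t)-B_*)^\top\xi|\,dt\le2\int_0^1\!\!\int_0^{1-s}|(q(t+s)-q(t))^\top\xi|\,dt\,ds\le C\delta.$$

Repeated shifts by $s=1$ extend this bound to $[0,T]$. Using (8) once more,

$$\|k-e^{(\cdot)A_*}B_*\|_{[0,T]}\le C\delta. \tag{12}$$

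Extend $A_*$ by zero on $V^\perp$.

*Step 5: the defect.* Let $(x,u,t)$ be an operating task, and continue it with zero input for time $\tau$. By Assumption 2, Step 2 applies to the continued task. Together with (12), it gives

$$\Theta(F_u^t(x))-\Theta(F_0^t(x))=\int_0^te^{(\tau+t-s)A_*}B_*u(s)\,ds+O(\delta).$$

This is the assertion when $r<n$.

If $r=n$, let $a=\Theta(x)$. The input $\Gamma a$ steers $0$ to $F_0^\tau(x)$ at time $1$, and the state then stays in $\mathbb B_{R/32}$ until time $2$. Step 2 at time $1+t$ and (11) give

$$\Theta(F_0^t(x))=G_ta+O(\delta)=e^{tA_*}\Theta(x)+O(\delta).$$

Combining the last two displays completes the proof. ∎

The estimate is linear in $\delta$ because the derivative in Step 4 falls on the probing input $\Gamma$, and never on the data. We next prove a converse.

**Theorem 2** (Sufficiency of a small defect). Fix an accurate nominal pair and any $\hat A,\hat B$.

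(a) For every $\eta>0$, some smooth model on $X_0$ has residual at most $D_{\hat A,\hat B}/c_1+\eta$ on every operating task. If $r=n$, one can take $N=n$ and $\eta=0$.

(b) Suppose that $r=n$, or that we are in the basin setting and $A_0$ is Hurwitz. If $D_{\hat A,\hat B}$ vanishes on all operating tasks, then (1) is Koopman linearizable on the interior of $X_0$.

*Proof.* Write $B'=e^{\tau\hat A}\hat B$. If $r=n$, then (4) shows that $(\Theta/c_1,\hat A,B'/c_1)$ is a model, and it proves both parts. Assume from now on that $r<n$.

(a) With $H(s,x)=\partial_sZ_s(x)-\hat AZ_s(x)$, we have

$$Z_t(x)=e^{t\hat A}\Theta(x)+\int_0^te^{(t-s)\hat A}H(s,x)\,ds.$$

Bernstein polynomials in $s$ approximate $H$ uniformly on $[0,1]\times X_0$ by sums $\sum_{j=0}^\ell\psi_j(x)s^j/j!$ with smooth $\psi_j$. For $\beta>0$, use the lifting $(z,\zeta_0,\dots,\zeta_\ell)=(\Theta,\beta\psi_0,\dots,\beta\psi_\ell)$ and the dynamics

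$$\dot z=\hat Az+\zeta_0/\beta+B'u,\qquad\dot\zeta_j=\zeta_{j+1}\ \ (j<\ell),\qquad\dot\zeta_\ell=0.$$

For large $\ell$, the residual in $z$ is uniformly as close to the defect as we wish, whatever the value of $\beta$. For fixed $\ell$, the residual in $\zeta$ tends to zero uniformly with $\beta$. Rescaling by $1/c_1$ gives the model.

(b) Use coordinates $z=\Theta(x)$ on the open, forward-invariant set $U=\Theta(\operatorname{int}X)$. Let $\tilde f,\tilde g$ be the transformed fields, and let $\varphi_t$ be the flow of $\tilde f$. Apply a constant input on an initial interval and zero input afterwards. Differentiating the identity $D_{\hat A,\hat B}=0$ with respect to the length of that interval gives

$$\nabla\varphi_t(z)\tilde g(z)=e^{t\hat A}B'\qquad(0<t\le1).$$

Hence $\tilde g=B'$ and $\nabla\tilde f(\varphi_t(z))e^{t\hat A}B'=\hat Ae^{t\hat A}B'$. Each point of $U$ lies in $\varphi_t(U)$ for all small $t$. It follows that $\nabla\tilde f(z)$ agrees with $\hat A$ on the controllable subspace $V'$ of $(\hat A,B')$. Consequently, $\nabla\varphi_t(z)B'=e^{t\hat A}B'$ for all $t\ge0$.

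Near $0$, write $z=(y,w)\in V'\oplus V'^\perp$. The free dynamics then take the form

$$\dot y=\hat Ay+f_1(w),\qquad\dot w=f_2(w).$$

Choose $0<\lambda_1<\lambda_2$ so that the eigenvalues of $A_0$ have real parts in $(-\lambda_2,-\lambda_1)$. Choose $\ell\ge2$ with $(\ell+1)\lambda_1>\lambda_2$. Let $\chi(z)$ list $y$ and all monomials in $w$ of degrees $1$ to $\ell$. Taylor's formula gives

$$\nabla\chi\,\tilde f=A\chi+\varrho(w)$$

for a matrix $A$ and a smooth remainder $\varrho$ vanishing to order $\ell+1$ at $0$. Let $\Pi$ be the spectral projector of $A$ for eigenvalues with real part greater than $-\lambda_2$, and define

$$\Phi_0(z)=\Pi\chi(z)+\int_0^\infty e^{-tA}\Pi\varrho(w(t))\,dt.$$

Near $0$, the solution $w(t)$ and its first two derivatives in the initial state decay at least as fast as $e^{-\lambda_1t}$. The integrand and its first two derivatives therefore decay at least as fast as $e^{(\lambda_2-(\ell+1)\lambda_1)t}$. Thus $\Phi_0$ is $\mathcal C^2$, and differentiation along the flow gives $\nabla\Phi_0\tilde f=A\Phi_0$.

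Since $A\nabla\chi(0)=\nabla\chi(0)\nabla\tilde f(0)$, the range of $\nabla\chi(0)$ lies in that of $\Pi$. So $\nabla\Phi_0(0)=\nabla\chi(0)$ is injective, and $\Phi_0$ embeds a neighborhood of $0$. Also, $\partial\Phi_0/\partial y$ is constant.

For large $t$, the map $\Phi=\Phi_0\circ\varphi_t\circ\Theta$ embeds $\operatorname{int}X$. It satisfies $\nabla\Phi f=A\Phi$, and $\nabla\Phi\,g=(\partial\Phi_0/\partial y)e^{t\hat A}B'$ is constant. ∎

**Corollary 1** (Lifting gains at most a constant factor). In the basin setting with $r=n$, suppose that a model of any dimension has worst-case error $\delta$. Then a smooth model of dimension $n$ has worst-case error at most $C\delta$ on the same region and horizon.

*Proof.* If $\delta\le R/32$, Theorems 1 and 2(a) give such a model for tasks with $t\le1$. Since $\|A_*\|\le C_1$, splitting a task into $\lceil T\rceil$ pieces extends the bound to $t\le T$. If $\delta>R/32$, take $\Phi(x)=x$ and $A=0$, $B=0$. Its error is at most $\operatorname{diam}X\le2e^{M\tau}R_0\le C\delta$. ∎

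We can now solve Problem 1, in a form that also tolerates inexact linearizability.

**Theorem 3** (Test for Koopman linearizability). Under Assumptions 1 and 2, for every $0<\varepsilon\le1$ there is a test using at most

$$C\nu^4\big(\sigma^2\varepsilon^{-2}+\varepsilon^{-1}\log^4(2/\varepsilon)\big) \tag{13}$$

experiments and $C\varepsilon^{-1}\log^2(2/\varepsilon)$ draws from $\rho$. For every $\rho$, it has the following properties with probability at least $2/3$.

(i) It accepts if some rank-admissible model on $X$ has worst-case error at most $c\varepsilon/\sqrt\nu$. In particular, it accepts if (1) is Koopman linearizable on a neighborhood of $X$.

(ii) It rejects if every smooth model on $X_0$ has mean error greater than $\varepsilon$. If $r=n$, it suffices that this holds for models with $N=n$.

*Proof.* We use two elementary facts. First, if $h\|A\|\le1/4$, then $(A,B)$ is recovered from

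$$E=e^{hA},\qquad S=\int_0^he^{sA}B\,ds$$

by $A=h^{-1}\log E$ and $B=(\int_0^he^{sA}ds)^{-1}S$. Power series show that this recovery is Lipschitz in operator norm, uniformly in the dimensions, when $\|E-I\|\le1/2$ and $S$ is bounded. Second, if at most $\nu$ columns each have rms error at most $\eta$, then Markov's inequality bounds the matrix error by $C\sqrt\nu\,\eta$ with probability $0.95$.

The test has three stages. It rejects at once if a recovery is undefined or if it would have to apply an input exceeding the amplitude bound.

*Stage 1: a nominal pair.* Let $h=1/(4M)$ and $\alpha=c/\sqrt\nu$. Up to errors $O(\alpha)$, the vectors $F_0^h(\alpha e_i)/\alpha$ and $F^h_{\alpha e_j}(0)/\alpha$ are the columns of $E$ and $S$ for $(A_0,B_0)$. Estimate each outcome with rms error $\alpha^2$ by averaging. For small $c$, the recovered pair is accurate with probability $0.95$. The cost is at most $C(\nu+\nu^4\sigma^2)$. We condition on accuracy from now on.

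*Stage 2: a candidate linear system.* Let $h=1/(4C_1)$ and $\delta=c\varepsilon/\sqrt\nu$. Let $a_i$ be an orthonormal basis of $V$. Choose a constant $\kappa'\le\kappa$ with $\kappa'\|\Gamma(t)\|\le\kappa$ for all $t$. By Proposition 2, estimate the vectors

$$P\theta\big(F^{1+h}_{\kappa'\Gamma a_i}(0)\big)/\kappa',\qquad P\theta\big(F^h_{\kappa'e_j}(0)\big)/\kappa'$$

with rms error $\delta$. Treat them as the columns of $E$ and $S$ on $V$, recover $(\hat A,\hat B)$, and extend $\hat A$ by zero on $V^\perp$. Reject if either matrix has norm above $C_1+1$. The cost is at most $C(\nu^3\sigma^2\varepsilon^{-2}+\nu\log(2\nu/\varepsilon))$.

Write $D=D_{\hat A,\hat B}$. If the test has not rejected, then $D\le C_2$ for a constant $C_2$.

In case (i), inequalities (9), (11) and (12) show that the displayed vectors are within $O(\delta)$ of the columns belonging to $(A_*,B_*)$. With probability $0.95$, the recovered pair is then within $C\sqrt\nu\,\delta$ of $(A_*,B_*)$. The defect is Lipschitz in the pair. For small $c$, Theorem 1 therefore gives

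$$D\le c_1\varepsilon/16\quad\text{on all operating tasks.} \tag{14}$$

In case (ii), Theorem 2(a) shows that, whatever pair was recovered,

$$\mathbb E_\rho D\ge c_1\varepsilon. \tag{15}$$

*Stage 3: a search for a large defect.* Let $\lambda_j=2^jc_1\varepsilon/4$, where $j$ runs from $0$ to the first index with $\lambda_j\ge C_2$. At level $j$, draw $n_j=3\cdot2^j(j+1)^2$ tasks from $\rho$. Estimate the defect of each to within $\lambda_j/4$, with failure probability at most $1/(40n_j(j+1)^2)$. To do so, take the median of $C(j+1)$ independent estimates, each obtained from Proposition 2 with rms error $c\lambda_j$.

Reject if some estimate at some level $j$ exceeds $\lambda_j/2$. Otherwise accept.

With probability at least $0.95$, all these estimates have the stated accuracy. Under (14), the test then accepts.

Under (15), some level has $\rho(D>\lambda_j)>2^{-j}(j+1)^{-2}$. Otherwise we would have

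$$\mathbb E_\rho D\le\lambda_0+\sum_j\lambda_j\,\rho(D>\lambda_j)\le\frac{c_1\varepsilon}{4}\Big(1+\frac{\pi^2}{6}\Big)<c_1\varepsilon.$$

With probability at least $1-e^{-3}>0.95$, that level draws a task with $D>\lambda_j$, and the test rejects. In either case the total failure probability is less than $1/3$.

Stage 3 uses $\sum_jn_j\le C\varepsilon^{-1}\log^2(2/\varepsilon)$ draws. Its number of experiments is at most

$$C\sum_j2^j(j+1)^3\Big(\frac{n\sigma^2}{4^j\varepsilon^2}+\log\frac2\varepsilon\Big)\le C\Big(\frac{n\sigma^2}{\varepsilon^2}+\frac1\varepsilon\log^4\frac2\varepsilon\Big).$$

Adding the three costs gives (13). ∎

**Corollary 2** (Consistency for the exact property). Assume one of the two alternatives in Theorem 2(b). Let $\rho$ have full support on the operating tasks, with the $L^1$ topology on inputs. If (1) is not Koopman linearizable on the interior of $X_0$, then for all sufficiently small $\varepsilon$ the test rejects with probability at least $2/3$.

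*Proof.* The defect is continuous in the task. By Theorem 2(b), $\mathbb E_\rho D_{\hat A,\hat B}>0$ for every accurate nominal pair and every $(\hat A,\hat B)$. This expectation is continuous in both pairs. It therefore has a positive minimum over accurate nominal pairs and $\|\hat A\|,\|\hat B\|\le C_1+1$. Thus (15) holds for small $\varepsilon$, and Stage 3 rejects. ∎

**Remark 1.** If $r=n$, every model is rank-admissible. A rejection then certifies, at the stated confidence, that no dictionary of any size attains worst-case error $c\varepsilon/\sqrt\nu$. Repetition and a majority vote raise the confidence to $1-\beta$ at a cost factor $O(\log(1/\beta))$.

## IV. Sample complexity of Koopman linearization

We now show that the rate in Theorem 3 is optimal, and compare it with two related problems. A test is *passive* if its only data are independent draws from $\rho$, each with one measured outcome.

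We will use the following obstruction. Suppose that $F_u^t(x)=F_v^t(x)$. For any model, consider the four tasks of duration $t$ with initial state $x$ or $x'$ and input $u$ or $v$. Then

$$\text{the sum of their four residuals}\ \ge\ |F_u^t(x')-F_v^t(x')|. \tag{16}$$

Indeed, the alternating sum of the four residual vectors is $\Phi(F_u^t(x'))-\Phi(F_v^t(x'))$, and (2) applies.

**Theorem 4** (Lower bounds). Fix an integer $s\ge2$. Let $n=m\ge2$, $M=2$, $\gamma=1/6$, $d=1$ and $X=\mathbb B_1$, in the local setting. Consider the plants satisfying Assumption 1 for which the derivatives of $f$ and $g$ of orders $1$ to $s$ are bounded by $2$. There is $c>0$, depending only on $s$, such that each statement below holds for all $\sigma>0$ and $\varepsilon\le c$, for a suitable $\rho$ known in advance.

(i) Every test solving Problem 1 needs at least $c\sigma^2\varepsilon^{-2}$ experiments.

(ii) Every passive test solving Problem 1 needs at least $c\sigma^2\varepsilon^{-2}(c/\varepsilon)^{n/(2s+2)}$ samples.

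(iii) Suppose that an adaptive algorithm returns, for every Koopman linearizable plant in the class, a model with mean error at most $\varepsilon$ with probability at least $2/3$. Then it needs at least $c\sigma^2\varepsilon^{-2}(c/\varepsilon)^{n/(s+1)}$ experiments.

*Proof.* Let $Q$ be the number of experiments. One family of plants serves for all three parts.

*Construction.* Let $\phi$ be a radial bump with a fixed profile. It takes values in $[0,1]$, equals $1$ on $\mathbb B_{1/2}$, and is supported in the open unit ball. The operator norms of its derivatives are bounded independently of $n$.

Let $h\le R_0/32$ and $b\le c_sh^s$, where $c_s\le1/8$ is a small constant depending on $s$. In the ball of radius $R_0/8$ about $(R_0/2)e_1$, take a maximal set $p_1,\dots,p_L$ of points more than $8h$ apart. A volume comparison gives $L\ge(R_0/(64h))^n$. The balls of radius $4h$ about $0$ and the $p_j$ are disjoint and lie in $X_0$.

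For $\omega,\omega'\in\{0,\pm1\}^L$, define a plant by

$$\dot z=u+b\sum_j\omega'_j\,\phi\Big(\frac{z-p_j-he_1}{h}\Big)e_2,$$

$$x=H_\omega(z)=z+a\sum_j\omega_j\,\phi\Big(\frac{z-y_j}{h}\Big)e_2,\qquad y_j=p_j-2he_1.$$

The number $a\le bh$ is chosen below. For small $c_s$, the map $H_\omega$ is a diffeomorphism that preserves each bump ball, and its derivatives of orders $1$ to $s+1$ are close to those of the identity. The plant therefore belongs to the class, with $A_0=0$ and $B_0=I$. If $\omega'=0$, it is Koopman linearized on $\mathbb R^n$ by $H_\omega^{-1}$.

On $[0,4h]$, consider two inputs with the same integral:

- $u^+$ equals $e_1$ until time $h$, and $-e_1$ afterwards;
- $u^-$ equals $0$ until time $2h$, and $-e_1$ afterwards.

From $0$, both lead to $-2he_1$. From $p_j$, only $u^+$ meets a drift bump, which displaces $z$ by $\omega_j'\Delta e_2$. By symmetry, $\Delta$ does not depend on $j$ or on the sign. The trajectory spends time at most $2h$ in the bump, and at least $h/2$ where $\phi=1$. Hence $bh/2\le\Delta\le2bh$.

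Set $a=\Delta/2$. Since $\Delta\le h/4$, the outcomes from $p_j$ are

$$y_j+(2\omega'_j+\omega_j)ae_2\quad\text{for }u^+,\qquad y_j+\omega_jae_2\quad\text{for }u^-. \tag{17}$$

Let $\rho$ give mass $1/4$ to each task $(0,u^\pm,4h)$ and mass $1/(4L)$ to each task $(p_j,u^\pm,4h)$. We always take $bh=160\varepsilon$, so that $40\varepsilon\le a\le160\varepsilon$. If no $\omega_j'$ vanishes, then (16) shows that every model has mean error at least $\Delta/4>\varepsilon$.

*Proof of (i).* Take $h=R_0/32$, so that $b=O(\varepsilon)$. With $\omega=0$, compare $\omega'=0$ and $\omega'=(1,\dots,1)$. The first plant must be accepted and the second rejected, so the laws of the data have total variation distance at least $1/3$.

Since $T=2$, the outcomes of any experiment differ by at most $2b$. By the chain rule, the Kullback–Leibler divergence is at most $2Qb^2/\sigma^2$. Pinsker's inequality gives (i).

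For the other parts take $b=c_sh^s$, so that $L\ge(c/\varepsilon)^{n/(s+1)}$. Let $\omega$ be uniform on $\{\pm1\}^L$.

*Proof of (ii).* Compare the mixture of plants with $\omega'=0$ and the mixture with $\omega'=-\omega$. By (17), the two tasks at $p_j$ have equal displacements in the first mixture and opposite displacements in the second.

Condition on the tasks drawn, and let $n_j^\pm$ count the two tasks at $p_j$. Let $U_j^\pm$ be the sums of their measured displacements along $e_2$, divided by $\sigma$, and put $\mu=a/\sigma$. In both mixtures, the data at different $p_j$ are independent. The two densities of the data at $p_j$ are

$$\pi_j\cdot(1\pm t_j),\qquad t_j=\tanh(\mu U_j^+)\tanh(\mu U_j^-),$$

where $\pi_j$ is the product of the marginal densities for the two tasks. Under $\pi_j$,

$$\mathbb E\tanh^2(\mu U_j^\pm)\le\min\{1,\ \mu^2n_j^\pm+(\mu^2n_j^\pm)^2\}\le2\mu^2n_j^\pm.$$

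Since $(\sqrt{1+t}-\sqrt{1-t})^2\le2t^2$, the squared Hellinger distance at $p_j$ is at most $8\mu^4n_j^+n_j^-$. Squared Hellinger distances are subadditive over products, and $\mathbb E\sum_jn_j^+n_j^-\le Q^2/(16L)$. The total variation distance is therefore at most $\mu^2Q/\sqrt{2L}$. It must be at least $1/3$, which gives (ii).

*Proof of (iii).* Take $\omega'=0$. From the returned model, estimate $\omega_j$ by choosing whichever of $\Phi(y_j\pm ae_2)$ is closer to the prediction for $(p_j,u^-,4h)$. By (2), a wrong choice forces a residual of at least $a$ on this task. Mean error at most $\varepsilon$ thus leaves at most one tenth of the signs wrong. The expected fraction of wrong signs is then at most $\frac23\cdot\frac1{10}+\frac13=\frac25$.

The outcome of an experiment is $H_\omega(H_\omega^{-1}(x)+\int u)$. Flipping $\omega_j$ changes it only if the initial or the terminal point lies in the bump ball about $y_j$. At most two flips therefore change it, each by at most $4a$. Averaged over $j$ and $\omega$, the Kullback–Leibler divergence caused by one flip is at most $16Qa^2/(L\sigma^2)$.

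Assouad's argument [19] bounds the expected fraction of wrong signs from below by one half of one minus the average total variation distance. With Pinsker's inequality,

$$\frac25\ge\frac12\Big(1-\sqrt{8Qa^2/(L\sigma^2)}\Big).$$

Hence $Q\ge cL\sigma^2\varepsilon^{-2}$, which gives (iii). ∎

## V. Examples

**Example 1.** Take the drift $f(x)=(x_1,\ x_2-x_1^2)$ used in [7], cut off far from the origin.

For $g=(0,1)^\top$ we have $r=1$. With the exact Jacobian pair as nominal pair, direct integration gives

$$\Psi(z)=\big(z_1,\ z_2-(1-e^{-1})z_1^2\big).$$

In the chart $\theta=\Psi^{-1}$, the forced and free responses differ by $(0,\int_0^te^{t-s}u\,ds)$. The defect thus vanishes in the local setting, in agreement with the known lifting $(x_1,x_2,x_1^2)$.

For $g=(1,0)^\top$, apply $u(t)=\lambda(1-3t+t^2)$ with $0<\lambda\le1$. This input adds $\lambda t(1-t)$ to $x_1(t)$. Starting from $(p,0)$, the forced and free states at time $1$ differ only in $x_2$, by

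$$-\frac{e\lambda p}{3}-\lambda^2I_0,\qquad I_0=\int_0^1e^{1-t}t^2(1-t)^2dt\ge\frac1{30}.$$

The difference vanishes at $p=-3\lambda I_0/e$ and has size at least $\lambda^2/30$ at $p=0$. By (16), every model of every dimension has residual at least $\lambda^2/120$ on one of these four tasks. This quantifies the obstruction found with brackets in [7].

**Example 2** (The Gramian bound and the settling assumption are needed). On $\mathbb R^3$, put $\varrho=x_1^2+x_2^2$ and consider

$$\dot x_1=-\beta(\varrho)x_2u,\qquad\dot x_2=\beta(\varrho)x_1u,\qquad\dot x_3=(\eta+\alpha(\varrho))u.$$

Here $\alpha\ge0$ and $\beta$ are smooth with compact support, $\beta=2\pi$ on $[0,1]$, and $0\le\eta\le1/2$. The derivative bounds hold uniformly in $\eta$.

For $\eta>0$, let

$$z=\frac{x_3}{\eta+\alpha(\varrho)},\qquad w=e^{-i\beta(\varrho)z}(x_1+ix_2).$$

These are global coordinates in which $\dot z=u$ and $\dot w=0$. The plant is therefore Koopman linearizable.

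For $\eta=0$, start at $x^*=(\ell,0,0)$, where $0<\ell\le1/2$ and $\alpha(\ell^2)=0$. At time $1$, the constant inputs $0,\frac12,1$ lead to $x^*,-x^*,x^*$. The second difference of the three residual vectors is $2\Phi(x^*)-2\Phi(-x^*)$. If $\rho$ gives these tasks the weights $\frac14,\frac12,\frac14$, every model has mean error at least $\ell$.

The outcomes of any experiment on the two plants differ by at most $\eta T$. For $\sigma>0$ and $\varepsilon<\ell$, no fixed number of experiments can accept for all $\eta>0$ and reject for $\eta=0$.

- With $\alpha=0$ and $\ell$ arbitrarily small, this shows that a known $\gamma$ is needed even in an arbitrarily small neighborhood.
- With $\alpha(0)=1$, $\alpha(1/4)=0$ and $\ell=1/2$, Assumption 1 holds with $\gamma=1/6$ for all $\eta$. So Assumption 2 cannot be dropped either.

## VI. Discussions and conclusion

Under Assumptions 1 and 2, the data-driven question raised in [7] has a positive answer. Koopman linearizability can be tested at the parametric rate $\varepsilon^{-2}$, although learning a model is a nonparametric problem. The test attains this rate by evaluating a candidate lifting only at the states it needs, using the plant itself. Theorem 4 shows that passive data cannot replace these designed experiments.

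The results have several limits. The test needs repeatable initial states, and it allows measurement noise but no process noise. Its constants grow with the settling time, and the power of $\nu$ in (13) has not been optimized. Acceptance is guaranteed under a worst-case condition, whereas rejection is guaranteed under a condition on the mean. When $r<n$, acceptance at a fixed $\varepsilon$ certifies an approximate model without bounding its dimension or the norm of its matrices. Natural next steps are to allow process noise and to replace resets by a single long trajectory.
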